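\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eop}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Martingale Optimal Transport via Priority Rules]{Martingale Optimal Transport via Priority Rules and Sharp Bounds for Digital Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study price bounds for options on one asset whose distributions at two dates are known. The left-monotone transport plan arises when every target point prefers small starting points. We allow each target its own ranking. For finitely supported marginals, every such priority rule determines exactly one martingale transport plan, which we compute with polynomially many arithmetic operations. We give a necessary and sufficient condition on the payoff for this plan to be optimal for all marginals on given finite grids, and we construct an optimal superhedge. The condition covers digital payoffs which violate the martingale Spence Mirrlees condition. This leads to a solution of the martingale version of the Kolmogorov--Makarov problem: for arbitrary marginals in convex order and any Borel function $\kappa$, the probability of $\{X\ge\kappa(Y)\}$ is maximized by the unique plan which respects a cyclic ranking. For quadrants we obtain a closed formula, the martingale counterpart of the Fr\'echet--Hoeffding bounds.
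\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} martingale optimal transport; linear programming; priority rule; digital option; Makarov bounds}

\section{Introduction}

Call prices for two maturities reveal the risk-neutral laws $\mu$ and $\nu$ of the asset prices $X$ and $Y$ at these dates. They do not reveal the joint law, so an exotic payoff $c(X,Y)$ has a whole interval of consistent prices. The study of such intervals goes back to \cite{Ho98}. Following \cite{BHP}, the upper endpoint is the value of a transport problem with a martingale constraint.

For a few payoffs the optimizer is described by a rule which does not depend on the marginals. The central example is the left-monotone plan of \cite{BJ16}, which is optimal under the martingale Spence Mirrlees condition $c_{xyy}>0$, see \cite{HT16,BHT}. B\"auerle and Schmithals \cite{BS} showed that for discrete marginals this theory rests on one exchange of mass between two sources and three targets. They also gave a greedy algorithm, which serves the atoms of $\mu$ from left to right. Serving the mass in other orders leads to the shadow couplings of \cite{BJ21}. The forward start straddle is treated in \cite{HN,HK,HS}, and a constrained problem between two uniform laws in \cite{BZ}.

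Two questions remain. First, how far does the exchange argument reach? For greedy algorithms in classical transport, Hoffman \cite{Hof} answered the corresponding question by a necessary and sufficient condition. Second, what are the sharp bounds for the probability of an event such as $\{X+Y\ge K\}$ or $\{Y\ge KX\}$? These are the prices of Asian and forward start digital options. Without the martingale constraint this is a problem of Kolmogorov, solved by Makarov \cite{Ma} and R\"uschendorf \cite{Ru}. We are not aware of a solution with the constraint.

In this paper we treat both questions by letting the order of the sources depend on the target. The results are as follows.
\begin{enumerate}
\item For any such priority rule and any marginals, at most one martingale transport plan respects the rule (Theorem \ref{th:unique}). If the marginals have $N$ and $M$ atoms, it exists and is found by solving at most $NM$ linear systems (Theorem \ref{th:algo}).
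\item On finite grids with the sources strictly between the extreme targets, this plan is optimal for all marginals if and only if the payoff satisfies an explicit exchange condition (Theorem \ref{th:main}). Whether a payoff admits such a rule can be decided in polynomial time.
\item For arbitrary marginals in convex order and Borel $\kappa$, a cyclic rule yields a plan which maximizes the probability of $\{X\ge\kappa(Y)\}$ (Theorem \ref{th:digital}). This gives sharp bounds on the distribution function of every Borel payoff which is continuous and monotone in $X$. For quadrants the bound has a closed form (Corollary \ref{cor:FH}).
\end{enumerate}
The characterization in (2) concerns priority rules, not all conceivable algorithms.

Several ideas are borrowed. The exchange of mass is that of \cite{BJ16,BS}. Comparing paths at a common level, to decide which of them should stop, is the stop-go principle of \cite{BCH}, applied to martingale transport in \cite{BHT,HS}. Our uniqueness proof is a version, in terms of call prices, of the argument of Loynes \cite{Lo} used there. The algorithm combines the two-point splitting of \cite{BS} with the deferred acceptance of Gale and Shapley \cite{GS}. For digital payoffs many exchanges leave the objective unchanged, so that the usual improvement argument does not apply. We prove optimality by constructing a superhedge instead.

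Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:prio} introduces priority plans and the exchange condition. Sections \ref{sec:algo} and \ref{sec:dual} solve the primal and the dual problem. Section \ref{sec:digital} deals with digital options for general marginals, and Section \ref{sec:ex} works out an example.

\section{Preliminary Results and the Linear Programs}\label{sec:prelim}

All measures on $\R$ are finite and have a finite first moment. The call price function of $\rho$ is $C_\rho(y)=\int(t-y)_+\,\rho(dt)$. For probability measures $\mu,\nu$ let $\M(\mu,\nu)$ be the set of laws $\Q$ of pairs $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$ and $\Eop_\Q[Y\mid X]=X$. By \cite{St} it is non-empty if and only if $\mu\le_c\nu$, that is, the means agree and $C_\mu\le C_\nu$. We assume this throughout.

We write $\Q_x$ for the law of $Y$ given $X=x$. Values of $X$ are called \emph{sources} and values of $Y$ \emph{targets}. A source $x$ \emph{spans} $y$ if $\Q_x$ charges both $(-\infty,y)$ and $(y,\infty)$.

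\begin{lemma}\label{lem:call}
Let $\rho,\tilde\rho$ be probability measures with mean $x$.
\begin{enumerate}
\item[(a)] $C_\rho(y)\ge(x-y)_+$, with strict inequality if and only if $\rho$ charges both $(-\infty,y)$ and $(y,\infty)$.
\item[(b)] $\max\{C_\rho,C_{\tilde\rho}\}$ is the call price function of a probability measure $\sigma$, and $\sigma(S)\ge\rho(S)$ for all Borel sets $S\subseteq\{C_\rho\ge C_{\tilde\rho}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference is the minimum of $\int(t-y)_+\rho(dt)$ and $\int(y-t)_+\rho(dt)$.

(b) The maximum is convex, with asymptotes $x-y$ at $-\infty$ and $0$ at $+\infty$. Hence it equals $C_\sigma$, where $\sigma$ is its second derivative. Since $C_\sigma\ge C_\rho$ with equality on $S$, the subdifferentials satisfy $\partial C_\rho(y)\subseteq\partial C_\sigma(y)$ for $y\in S$. Finally, $\rho(S)$ is the Lebesgue measure of $\bigcup_{y\in S}\partial C_\rho(y)$, and likewise for $\sigma$.
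\end{proof}

In the discrete case we fix grids $x_1<\dots<x_N$ and $y_1<\dots<y_M$ and write $\mu=\sum_j\omega_j\delta_{x_j}$, $\nu=\sum_i\vartheta_i\delta_{y_i}$ and $c_{j,i}=c(x_j,y_i)$. Masses may be zero, and a source without mass spans nothing. Except in Section \ref{sec:algo} we assume
\begin{equation}\label{eq:grid}
y_1<x_1\quad\text{and}\quad x_N<y_M,
\end{equation}
which can be arranged by adding two targets without mass. The upper price bound is the value of
\begin{equation}\tag{P}
\max_{q\ge0}\ \sum_{j,i}q_{j,i}c_{j,i}\quad\text{s.t.}\quad
\sum_iq_{j,i}=\omega_j,\quad\sum_jq_{j,i}=\vartheta_i,\quad\sum_iq_{j,i}(y_i-x_j)=0 .
\end{equation}
Its dual is the superhedging problem
\begin{equation}\tag{D}
\min\ \sum_j\omega_j\varphi_j+\sum_i\vartheta_i\psi_i\quad\text{s.t.}\quad
\varphi_j+\psi_i+h_j(y_i-x_j)\ge c_{j,i}.
\end{equation}
Let $c_j=(c_{j,1},\dots,c_{j,M})$. For $f\in\R^M$ and $a<i<b$ put
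\[
\Delta_{a,i,b}f=\frac{y_b-y_i}{y_b-y_a}\,f_a+\frac{y_i-y_a}{y_b-y_a}\,f_b-f_i .
\]
This is the gain from \emph{splitting} a unit mass at $y_i$ into masses at $y_a$ and $y_b$ with mean $y_i$.

\section{Priority Plans and an Exchange Condition}\label{sec:prio}

\begin{definition}\label{def:prio}
A \emph{priority rule} assigns to each target $y$ a strict total order $\succ_y$ on the sources. If $x\succ_yx'$, we say that $x$ \emph{outranks} $x'$ at $y$. A plan $\Q\in\M(\mu,\nu)$ is a \emph{priority plan} if there is a Borel set $\Gamma$ with $\Q(\Gamma)=1$ which contains no three points
\[
(x,y^-),\ (x,y^+),\ (x',y)\qquad\text{with}\qquad y^-<y<y^+\ \text{ and }\ x\succ_yx'.
\]
\end{definition}

If every target ranks smaller sources first, this is left-monotonicity. On grids we write $j\succ_ik$ for $x_j\succ_{y_i}x_k$, and $\succeq_i$ when $j=k$ is allowed. The definition then reads
\begin{equation}\label{eq:prio}
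x_j\text{ spans }y_i\ \text{ and }\ q_{k,i}>0\quad\Longrightarrow\quad k\succeq_ij .
\end{equation}

\begin{theorem}\label{th:unique}
For any priority rule and arbitrary marginals $\mu\le_c\nu$ there is at most one priority plan.
\end{theorem}

\begin{proof}
Let $\Q,\tilde\Q$ be priority plans with sets $\Gamma,\tilde\Gamma$. After removing a $\mu$-null set of sources, $\Q_x$ and $\tilde\Q_x$ have mean $x$ and are carried by the sections $\Gamma_x$ and $\tilde\Gamma_x$. Denote their call price functions by $u_x$ and $\tilde u_x$, and define the Borel sets
\[
B=\{(x,y)\in\Gamma:u_x(y)<\tilde u_x(y)\},\qquad
\tilde B=\{(x,y)\in\tilde\Gamma:\tilde u_x(y)<u_x(y)\}.
\]
Suppose $(x,y)\in B$ and $(\tilde x,y)\in\tilde B$. Then $x\ne\tilde x$. By Lemma \ref{lem:call}(a), $x$ spans $y$ under $\tilde\Q$. Since $(\tilde x,y)\in\tilde\Gamma$, this excludes $x\succ_y\tilde x$. By symmetry $\tilde x\succ_yx$ is excluded too, a contradiction. Thus the projections of $B$ and $\tilde B$ to the second coordinate are disjoint analytic sets. By Lusin's separation theorem there is a Borel set $E$ with $B\subseteq\R\times E^c$ and $\tilde B\subseteq\R\times E$.

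Let $\sigma_x$ be the probability measure with call price function $\max\{u_x,\tilde u_x\}$, and let $\eta=\int\sigma_x\,\mu(dx)$. On $\Gamma_x\cap E$ we have $u_x\ge\tilde u_x$. So Lemma \ref{lem:call}(b) gives $\sigma_x\ge\Q_x$ on $E$, and in the same way $\sigma_x\ge\tilde\Q_x$ on $E^c$. Integration yields $\eta\ge\nu$, hence $\eta=\nu$. Therefore, for all $y$,
\[
\int\max\{u_x(y),\tilde u_x(y)\}\,\mu(dx)=C_\nu(y)=\int u_x(y)\,\mu(dx)=\int\tilde u_x(y)\,\mu(dx).
\]
Taking $y$ rational we obtain $u_x=\tilde u_x$ for $\mu$-almost all $x$, so $\Q=\tilde\Q$.
\end{proof}

For discrete marginals the priority plan exists by Theorem \ref{th:algo} below. The next result says exactly when it is optimal.

\begin{theorem}\label{th:main}
Fix grids with \eqref{eq:grid}, a priority rule and a payoff $c$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $\mu\le_c\nu$ on these grids, the priority plan solves (P).
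\item[(b)] The \emph{exchange condition} holds: for all $a<i<b$,
\begin{equation}\label{eq:exch}
\Delta_{a,i,b}(c_k-c_j)\ge0\qquad\text{whenever }\ j\succ_ik\ \text{ and }\ y_a<x_j<y_b .
\end{equation}
\end{enumerate}
If all inequalities in \eqref{eq:exch} are strict, the priority plan is the only solution of (P).
\end{theorem}

\begin{proof}
The implication (b)$\Rightarrow$(a) is Theorem \ref{th:dual} below.

Suppose \eqref{eq:exch} fails for $j,k,a,i,b$. Put $a'=a$ if $j\succ_ak$, and $a'=1$ otherwise. Put $b'=b$ if $j\succ_bk$, and $b'=M$ otherwise. Give mass $\frac12$ to each of $x_j$ and $x_k$. Choose conditional laws with means $x_j$ and $x_k$ whose supports are exactly
\[
\{y_{a'},y_i,y_{b'}\}\qquad\text{and}\qquad\{y_1,y_a,y_b,y_M\}.
\]
This is possible since $y_{a'}<x_j<y_{b'}$ and $y_1<x_k<y_M$. The source $x_j$ outranks $x_k$ at each of its targets other than $y_1,y_M$. The only targets of $x_k$ which $x_j$ can span are $y_a$ and $y_b$, and it does so only where $x_k$ outranks it. Hence we have constructed the priority plan of its own marginals. Now split a small mass $\varepsilon$ of $x_j$ from $y_i$ to $y_a,y_b$, and perform the reverse operation for $x_k$. All constraints are preserved and the objective grows by $\varepsilon\Delta_{a,i,b}(c_j-c_k)>0$. So (a) fails.

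Finally let the inequalities be strict, and let a feasible $q$ violate \eqref{eq:prio} for $j,k,i$. Let $y_a$ and $y_b$ be the extreme targets of $x_j$, so that $a<i<b$ and $y_a<x_j<y_b$. Split a small mass $\varepsilon$ of $x_k$ from $y_i$ to $y_a,y_b$, and do the reverse for $x_j$. This gains $\varepsilon\Delta_{a,i,b}(c_k-c_j)>0$, so $q$ is not optimal.
\end{proof}

\begin{corollary}
Under \eqref{eq:grid}, $O(N^2M^3)$ arithmetic operations suffice to decide whether some priority rule is optimal for $c$ and all marginals on the grids, and to find one if it exists.
\end{corollary}

\begin{proof}
For each $1<i<M$ draw an arc from $k$ to $j$ if $\Delta_{a,i,b}(c_k-c_j)<0$ for some $a<i<b$ with $y_a<x_j<y_b$. Condition \eqref{eq:exch} says that $k\succ_ij$ for every arc. Such an order exists if and only if the graph is acyclic, and topological sorting finds it.
\end{proof}

\begin{lemma}\label{lem:payoffs}
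The exchange condition holds in the following cases.
\begin{enumerate}
\item[(a)] $c(x',\cdot)-c(x,\cdot)$ is convex for $x<x'$, and smaller sources are ranked first.
\item[(b)] No target lies strictly between two sources, and $c=-|y-x|$ with nearer sources ranked first, or $c=|y-x|$ with farther sources ranked first.
\item[(c)] $c(x,y)=g(y)\mathbf 1_{E_x}(y)$, where $g\ge0$ is concave on $[y_1,y_M]$ and the sources can be listed so that the sets $E_x$ increase. At $y$, the sources with $y\in E_x$ are ranked before the others, and each group is ranked as in the list.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\succ_ik$ and $d=c_k-c_j$. In (a), $d$ is convex. In (b), $d$ takes its least possible value $-|x_j-x_k|$ at $y_i$. In (c), if both sources are in the same group, then $d\ge0=d_i$. Otherwise $d\ge-g$ with equality at $y_i$, so $\Delta_{a,i,b}d\ge-\Delta_{a,i,b}g\ge0$.
\end{proof}

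Case (c) covers cash-or-nothing options and, on positive grids, asset-or-nothing options.

\begin{remark}
Even for the left-monotone plan, \eqref{eq:exch} is weaker than the condition in \cite[Theorem 4.2]{BS}, since only triples which surround $x_j$ matter. Take sources $1,2$, targets $0,3,4,5$, $c_1=0$ and $c_2=(0,0,4,6)$. Then \eqref{eq:exch} holds strictly although $c_2-c_1$ is not convex. In particular, the partial converse stated there does not hold as written.
\end{remark}

\section{An Algorithm for the Construction of the Priority Plan}\label{sec:algo}

In this section we delete all grid points without mass. By the convex order all sources lie in $[y_1,y_M]$. As the targets may disagree about the ranking, we cannot serve one source after the other. Instead, we let targets hold mass provisionally and pass on any surplus, beginning with the source they like least.

The algorithm works with matrices $q\ge0$ which satisfy all constraints of (P) except those for $\nu$. The \emph{excess} at $i$ is $e_i=\sum_jq_{j,i}-\vartheta_i$. An index $i$ is \emph{full} if $1<i<M$ and $e_i\ge0$, and $F$ is the set of full indices. For $i\in F$ let $m(i)$ be the lowest ranked $j$, with respect to $\succ_i$, for which $q_{j,i}>0$. We say that $i$ \emph{accepts} $j$ if $i\notin F$ or $j\succeq_im(i)$.

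\medskip
\noindent\textbf{Algorithm (primal problem).} Leave the mass of $x_j$ in place if $x_j$ is a target, and otherwise split it between the two adjacent targets. As long as $e_i>0$ for some $i\in F$, perform the following round.
\begin{description}
\item[Step 1] For each $i\in F$ let $a(i)<i<b(i)$ be the nearest indices which accept $m(i)$. Let $p_{i,\cdot}$ be the probability vector on $\{a(i),b(i)\}$ with $\sum_kp_{i,k}y_k=y_i$.
\item[Step 2] Solve the linear system $z_i=e_i+\sum_{k\in F}z_kp_{k,i}$, $i\in F$.
\item[Step 3] Simultaneously for all $i\in F$, subtract $tz_i$ from $q_{m(i),i}$ and add $tz_ip_{i,\cdot}$ to row $m(i)$. Here $t\in[0,1]$ is the largest number for which the result is non-negative.
\end{description}

\begin{theorem}\label{th:algo}
For every priority rule and all $\mu\le_c\nu$ with $N$ and $M$ atoms, the algorithm stops after at most $NM$ rounds and returns the priority plan. Each round takes $O(NM+M^3)$ arithmetic operations.
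\end{theorem}

\begin{proof}
The indices $1$ and $M$ accept every source, so Step 1 is well defined. The chain with transitions $p$ can leave $F$ from every state by moving to the right. Hence $P=(p_{k,i})_{k,i\in F}$ has spectral radius less than one, and Step 2 has the unique solution $z=e\sum_{n\ge0}P^n\ge0$. Step 3 preserves the mass and the mean of each row.

For $i\in F$ the new excess is $(1-t)e_i$, so full indices stay full. A full index receives mass only from sources it accepts, so $m(i)$ can only move up in the ranking. The only entries which can decrease are the $q_{m(i),i}$. If $t<1$, one of them becomes zero and $m(i)$ moves up strictly. This happens at most $N-1$ times for each $i$. If $t=1$, then either the algorithm stops or a new index has become full. This bounds the number of rounds. The cost of a round is that of finding the $m(i)$ and of Gaussian elimination.

Next we show that at all times
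\begin{equation}\label{eq:inv}
x_j\text{ spans }y_i\quad\Longrightarrow\quad i\in F\ \text{ and }\ m(i)\succeq_ij .
\end{equation}
Initially no target is spanned. Once the right-hand side holds, it remains true. The splitting at $k\in F$ changes only the call price function of row $j=m(k)$, and only on $(y_{a(k)},y_{b(k)})$. So by Lemma \ref{lem:call}(a), if $x_j$ newly spans $y_i$, then $j=m(k)$ and $a(k)<i<b(k)$ for some $k\in F$. Then $i=k$ or $i$ does not accept $j$. In both cases the right-hand side of \eqref{eq:inv} holds.

At termination $e_i\le0$ for $1<i<M$. Let $\eta$ be the second marginal of $q$. The function $W=C_\eta-C_\nu$ vanishes at $y_1$ and $y_M$, and its slope jumps by $e_i$ at $y_i$. Thus it is concave on $[y_1,y_M]$. If $e_i<0$ for some $1<i<M$, then $W(y_i)>0$. But by \eqref{eq:inv} no source spans $y_i$, so $C_\eta(y_i)=C_\mu(y_i)\le C_\nu(y_i)$, a contradiction. Hence $e_i=0$ for $1<i<M$. Since $\eta$ and $\nu$ have the same mass and mean, $\eta=\nu$. Now \eqref{eq:inv} implies \eqref{eq:prio}.
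\end{proof}

\section{Construction of an Optimal Solution of (D)}\label{sec:dual}

We return to grids with \eqref{eq:grid}. Let $q$ be the priority plan. For $1<i<M$ let $s(i)$ be the highest ranked source which spans $y_i$. If there is none, let $s(i)$ be the lowest ranked of all sources. By \eqref{eq:prio},
\begin{equation}\label{eq:cut}
q_{j,i}>0\ \Rightarrow\ j\succeq_is(i),\qquad\qquad x_j\text{ spans }y_i\ \Rightarrow\ s(i)\succeq_ij .
\end{equation}
Define $T_i=\{(j,a,b):\ j\succeq_is(i),\ a<i<b,\ y_a<x_j<y_b\}$.

\medskip
\noindent\textbf{Algorithm (dual problem).}
\begin{description}
\item[Step 1] Find $\psi\in\R^M$ with $\psi_1=\psi_M=0$ which solves the Bellman equation
\begin{equation}\label{eq:bell}
\max_{(j,a,b)\in T_i}\Delta_{a,i,b}(c_j-\psi)=0,\qquad 1<i<M .
\end{equation}
\item[Step 2] Let $V_j$ be the least concave function on $[y_1,y_M]$ with $V_j(y_i)\ge c_{j,i}-\psi_i$ for all $i$. Put $\varphi_j=V_j(x_j)$, and let $h_j$ be a supergradient of $V_j$ at $x_j$.
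\end{description}

\begin{theorem}\label{th:dual}
Equation \eqref{eq:bell} has a solution. Under \eqref{eq:exch}, the priority plan solves (P) and $(\varphi,\psi,h)$ solves (D).
\end{theorem}

\begin{proof}
Consider the polyhedron of all $\psi$ with $\psi_1=\psi_M=0$ which satisfy \eqref{eq:bell} with ``$\le$''. It contains $\psi_i=R(y_i-y_1)(y_i-y_M)$ for large $R$. Each $\psi_i$ is bounded above on it, because $(s(i),1,M)\in T_i$. Choose a point which maximizes $\sum_i\psi_i$. If the inequality for some $i$ were strict, we could increase $\psi_i$, since this only relaxes the inequalities for the other indices. So this point solves \eqref{eq:bell}.

Now let $\psi$ be any solution. The triple $(\varphi,\psi,h)$ is feasible for (D) by construction, and it remains to check complementary slackness. Fix $j$ with $\omega_j>0$ and put $f=c_j-\psi$. We use two facts.
\begin{enumerate}
\item[(A)] If $q_{j,i}>0$, $a<i<b$ and $y_a<x_j<y_b$, then $\Delta_{a,i,b}f\le0$.
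\item[(B)] If $x_j$ spans $y_i$, then $\Delta_{a,i,b}f\ge0$ for some $a<i<b$.
\end{enumerate}
Fact (A) holds since $(j,a,b)\in T_i$ by \eqref{eq:cut}. For (B), let $(k,a,b)$ attain the maximum in \eqref{eq:bell}. Then $k\succeq_is(i)\succeq_ij$ and $y_a<x_k<y_b$. So \eqref{eq:exch} gives $\Delta_{a,i,b}f\ge\Delta_{a,i,b}(c_k-\psi)=0$.

Suppose first that $x_j$ has only one target $y_i=x_j$. By (A), $f_i$ lies on or above all chords of $f$ across $y_i$. Hence $f_i=V_j(y_i)=\varphi_j$, as required.

Otherwise $x_j$ lies in the interior of the convex hull $I$ of its targets. The function $V_j$ is piecewise linear with kinks only at grid points. At a kink $y_i$ we have $V_j(y_i)=f_i$, and hence $\Delta_{a,i,b}f<0$ for all $a<i<b$. By (B) there is no kink in the interior of $I$. Let $[y_a,y_b]\supseteq I$ be the maximal interval on which $V_j$ is affine. On it, $V_j(y)=\varphi_j+h_j(y-x_j)$ is the chord of $f$ between $y_a$ and $y_b$. If $q_{j,i}>0$, then either $i\in\{a,b\}$ or (A) gives $f_i\ge V_j(y_i)$. In both cases $c_{j,i}-\psi_i=\varphi_j+h_j(y_i-x_j)$.
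\end{proof}

\section{Digital Options with General Marginals}\label{sec:digital}

Let $\kappa:\R\to[-\infty,\infty]$ be a Borel function. The \emph{cyclic rule} runs through the sources from left to right, but at the target $y$ it starts at $\kappa(y)$ and wraps around:
\begin{equation}\label{eq:cyc}
x\succ_yx'\quad:\Longleftrightarrow\quad
\kappa(y)\le x<x'\ \text{ or }\ x<x'<\kappa(y)\ \text{ or }\ x'<\kappa(y)\le x .
\end{equation}
This is the rule of Lemma \ref{lem:payoffs}(c) for $E_x=\{y:\kappa(y)\le x\}$.

\begin{theorem}\label{th:digital}
Let $\mu\le_c\nu$ be arbitrary probability measures with finite first moments.
\begin{enumerate}
\item[(a)] The cyclic rule has exactly one priority plan $\Q^\kappa\in\M(\mu,\nu)$.
\item[(b)] $\Q^\kappa(X\ge\kappa(Y))\ge\PP(X\ge\kappa(Y))$ for all $\PP\in\M(\mu,\nu)$.
\item[(c)] If $\mu$ has no atoms and $\kappa$ is injective, then for $\mu$-almost all $x$ the law $\Q^\kappa_x$ is carried by at most three points. If there are three, the middle one solves $\kappa(y)=x$.
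\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\PP\in\M(\mu,\nu)$. We construct a priority plan $\Q$ with $\Q(X\ge\kappa(Y))\ge\PP(X\ge\kappa(Y))$. By Theorem \ref{th:unique} it does not depend on $\PP$, which proves (a) and (b).

Write $Z=\kappa(Y)$. Let $D$ consist of the rationals and the atoms of $\mu$. Let $\mathcal U$ be the countable family of intervals $[u,v]$ with $u\le v$ in $D$.

\emph{Step 1: Sampling.} A law with mean $x$ is a mixture of laws with mean $x$ on at most two points, and the mixing measure can be chosen measurably \cite[Lemma 14.4]{Ka}. Hence $\PP$ is the expectation of a random martingale plan with one source and at most two targets. Let $\PP_n$ be the average of $n$ independent copies. Its marginals $\mu_n\le_c\nu_n$ are finitely supported. By the strong law of large numbers, applied to countably many functions, we can fix a realization for which the following quantities under $\PP_n$ converge to those under $\PP$:
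\begin{itemize}
\item the laws of $X$ and of $(Y,Z)$, weakly on $\R$ and on $\R\times[-\infty,\infty]$;
\item the expectations of $|X|$ and $|Y|$;
\item the probabilities of $\{X\ge Z\}$, of $\{X\in U\}$ for $U\in\mathcal U$, and of $\{Z\le u\}$ for $u\in D$.
\end{itemize}
Let $\Q_n$ be the priority plan for $\mu_n,\nu_n$. By Theorem \ref{th:main} and Lemma \ref{lem:payoffs}(c), $\Q_n(X\ge Z)\ge\PP_n(X\ge Z)$.

Regard $\Q_n$ as a law of $(X,Y,Z)$. By tightness a subsequence converges weakly to some $\Q$. Under $\Q$ the pair $(Y,Z)$ has the same law as under $\PP$, so $Z=\kappa(Y)$ almost surely. The variables $X$ and $Y$ are uniformly integrable along the sequence, so $\Q\in\M(\mu,\nu)$. As $\{X\ge Z\}$ is closed, $\Q(X\ge Z)\ge\PP(X\ge Z)$.

\emph{Step 2: Passing to the limit in the priority property.} Put $\ell(x,y)=C_{\Q_x}(y)-(x-y)_+$. For $U=[u,v]\in\mathcal U$ let
\[
L_U(y)=\int_U\ell(x,y)\,\mu(dx)=\Eop_\Q\big[\big((Y-y)_+-(X-y)_+\big)\mathbf 1_U(X)\big],
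\]
and define $L_U^n$ in the same way from $\Q_n$. By \eqref{eq:cyc}, all points of $U$ outrank $X$ at $Y$ exactly on the event
\[
O_U=\big(\{Z\le u\}\cap G_1\big)\cup G_2,\qquad G_1=\{X>v\}\cup\{X<Z\},\quad G_2=\{v<X<Z\}.
\]
Hence \eqref{eq:prio} gives $L_U^n(Y)=0$ on $O_U$, $\Q_n$-almost surely. We claim that
\begin{equation}\label{eq:lim}
L_U(Y)=0\ \text{ on }O_U,\qquad\Q\text{-almost surely}.
\end{equation}

If the probabilities of a closed set converge to its limit probability, the restrictions to this set converge weakly, by the portmanteau theorem. This applies to $\{X\in U\}$ and to $\{Z\le u\}$. With uniform integrability it follows that $L^n_U\to L_U$ pointwise. These functions are uniformly bounded and $1$-Lipschitz, and $(\nu_n)$ is tight. Therefore $\int|L_U^n-L_U|\,d\nu_n\to0$, and so $\Eop_{\Q_n}[L_U(Y)\mathbf 1_{O_U}]\to0$.

Since $G_1,G_2$ are open, $L_U(Y)\mathbf 1_{G_1}$ and $L_U(Y)\mathbf 1_{G_2}$ are non-negative and lower semicontinuous. Apply the portmanteau theorem to the first function with the restrictions to $\{Z\le u\}$, and to the second with $\Q_n$. This gives \eqref{eq:lim}.

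\emph{Step 3: The set $\Gamma$.} For a compact interval $J$ with rational endpoints, let $S_J$ be the Borel set of sources which span both endpoints of $J$, and hence all its points. Consider those $x\in S_J$ for which $\mu(S_J\cap[x,x+\varepsilon))=0$ for some $\varepsilon>0$. They form a $\mu$-null set, because any union of intervals $[x,x+\varepsilon)$ is already the union of countably many of them. Let $H$ be a Borel null set containing these points for all $J$. Define
\[
\Gamma=\big\{(x,y):\ x\notin H,\ y\in\operatorname{supp}\Q_x,\ L_U(y)=0\text{ for all }U\in\mathcal U\text{ with }(x,y,\kappa(y))\in O_U\big\}.
\]
By \eqref{eq:lim}, $\Q(\Gamma)=1$.

Suppose $\Gamma$ contains $(x,y^-),(x,y^+),(x',y)$ with $y^-<y<y^+$ and $x\succ_yx'$. Choose $J$ with $y\in J\subseteq(y^-,y^+)$, so that $x\in S_J$. By \eqref{eq:cyc} there is $\varepsilon>0$ such that all points of $[x,x+\varepsilon)$ outrank $x'$ at $y$. Since $x\notin H$, some $U\in\mathcal U$ inside this interval has $\mu(S_J\cap U)>0$. (If $x$ is an atom, take $U=\{x\}$.) Then $L_U(y)>0$ and $(x',y,\kappa(y))\in O_U$, which contradicts $(x',y)\in\Gamma$. So $\Q$ is a priority plan.

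\emph{Step 4: Proof of (c).} For rationals $r<r'$ let $R_{r,r'}$ be the set of $x$ for which $\Gamma_x$ has points below $r$ and above $r'$. Only countably many points are isolated from the left in one of these sets. Let $x$ be any other source, and let $y^-<y<y^+$ lie in $\Gamma_x$. Choose $y^-<r<y<r'<y^+$. There are $\xi_n\in R_{r,r'}$ with $\xi_n<x$ and $\xi_n\to x$. The priority property forces $x\succ_y\xi_n$, which by \eqref{eq:cyc} means $\xi_n<\kappa(y)\le x$. Thus $\kappa(y)=x$. As $\kappa$ is injective, there is at most one such $y$.
\end{proof}

\begin{remark}
Replacing $(X,Y)$ by $(-X,-Y)$ solves the problem for events $\{X\le\kappa(Y)\}$. Let $f$ be a Borel payoff which is continuous and non-decreasing in $x$. Then $\{f\ge t\}=\{x\ge\kappa(y)\}$ with $\kappa(y)=\inf\{x:f(x,y)\ge t\}$, and $\{f\le t\}$ is of the reflected form. So we obtain the largest value of $\Q(f\ge t)$ and the smallest value of $\Q(f>t)$ over $\M(\mu,\nu)$. For non-increasing $f$ use $-f$. This includes $X+Y$, $Y-X$ and $Y-KX$.
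\end{remark}

For quadrants the bound can be read off from call prices.

\begin{corollary}\label{cor:FH}
Let $\mu\le_c\nu$, let $A$ be a closed half-line and let $K\in\R$. Then the maximum of $\Q(X\in A,\,Y\ge K)$ over $\M(\mu,\nu)$ equals
\[
\inf_{a<K\le b}\frac{C_\nu(a)-C_{\mu|_{A^c}}(a)+C_\nu(b)-C_{\mu|_A}(b)-C_\nu(K)+(b-K)\,\nu([K,\infty))}{b-a}.
\]
\end{corollary}

\begin{proof}
For $\Q\in\M(\mu,\nu)$ let $\theta_1=\Q(X\in A,Y\in\cdot)$ and $\theta_2=\nu-\theta_1$. The functions $L_1=C_{\theta_1}-C_{\mu|_A}$ and $L_2=C_{\theta_2}-C_{\mu|_{A^c}}$ are continuous and non-negative, and they vanish at $\pm\infty$. Inserting $\nu=\theta_1+\theta_2$, the fraction becomes
\[
\theta_1([K,\infty))+\frac{R_-(a)+R_+(b)}{b-a},
\]
where
\[
R_-(a)=L_2(a)+\int_{(a,K)}(y-a)\,\theta_1(dy),\qquad
R_+(b)=L_1(b)+\int_{[K,b)}(b-y)\,\theta_2(dy).
\]
Since $R_\pm\ge0$, the infimum is an upper bound.

For $A=[u,\infty)$ take $\Q=\Q^\kappa$ with $\kappa=u$ on $[K,\infty)$ and $\kappa=\infty$ elsewhere. For $A=(-\infty,u]$ take the corresponding reflected plan. In both cases $A$ outranks $A^c$ at targets $y\ge K$, and $A^c$ outranks $A$ at targets $y<K$. Hence
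\[
\theta_2(\{y\ge K:L_1(y)>0\})=0,\qquad\theta_1(\{y<K:L_2(y)>0\})=0 .
\]
If $L_1$ has a zero in $[K,\infty)$, then $R_+$ vanishes at the smallest one. Otherwise $R_+(b)=L_1(b)\to0$ as $b\to\infty$. So $\inf_bR_+(b)=0$.

If $L_2$ has a largest zero in $(-\infty,K)$, then $R_-$ vanishes there. If it has no zero in this interval, then $R_-(a)=L_2(a)\to0$ as $a\to-\infty$. In the remaining case its zeros accumulate at $K$, and along them $R_-(a)/(K-a)\le\theta_1((a,K))\to0$. So $\inf_aR_-(a)/(K-a)=0$. Choosing first $a$ and then $b$ shows that the infimum equals $\theta_1([K,\infty))$.
\end{proof}

The two choices of $A$ give the sharp upper bound for $\Q(X\ge u,Y\ge K)$ and the sharp lower bound for $\Q(X>u,Y\ge K)$.

\section{An Example}\label{sec:ex}

We price the digital option $c=\mathbf 1\{x\ge5,\,y\ge6\}$ for
\[
\mu=\tfrac12\delta_3+\tfrac12\delta_5,\qquad
\nu=\tfrac18\delta_0+\tfrac38\delta_2+\tfrac38\delta_6+\tfrac18\delta_8 .
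\]
Under the cyclic rule the target $2$ prefers the source $3$, and the target $6$ prefers the source $5$. The primal algorithm passes through the matrices
\[
\frac18\begin{pmatrix}0&3&1&0\\0&1&3&0\end{pmatrix}
\ \longrightarrow\
\frac1{12}\begin{pmatrix}0&5&0&1\\1&0&5&0\end{pmatrix}
\ \longrightarrow\
\frac1{32}\begin{pmatrix}1&12&0&3\\3&0&12&1\end{pmatrix}.
\]
In the first round $e_2=e_3=\frac18$, and each inner target sends one third of what it rejects to the other. Thus $z_2=z_3=\frac3{16}$ and $t=\frac23$. In the second round $e_2=e_3=\frac1{24}$, the surplus goes to the targets $0$ and $8$, and $t=1$. The upper price bound is $\frac{13}{32}$. Both the left-monotone and the right-monotone plan give only $\frac{12}{32}$.

For the dual problem we have $s(2)=1$ and $s(3)=2$, and \eqref{eq:bell} reads
\[
\psi_2=\min\{0,\tfrac13\psi_3\},\qquad\psi_3=\min\{\tfrac14,\tfrac13+\tfrac13\psi_2\}.
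\]
This gives $\psi=(0,0,\frac14,0)$, $\varphi=(0,\frac58)$ and $h=(0,\frac18)$. The hedge costs $\frac5{16}+\frac3{32}=\frac{13}{32}$. Corollary \ref{cor:FH} returns the same value at $a=0$ and $b=8$.

\end{document}
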